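\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\snr}{\mathrm{snr}}
\newcommand{\SER}{\mathrm{SER}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\G}{\mathcal{G}}

\begin{document}
\title{Incoherent Sparse Superposition Codes at Large Section Size: the Exact Gap to Capacity and the Optimality of Spatial Coupling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sparse superposition codes approach the capacity $C$ of the Gaussian channel as their section size $B$ grows. We determine the best possible speed of this approach. We optimize over all decoders and all incoherent coding matrices, meaning matrices with vanishing column correlations and bounded spectral power. The number of sections tends to infinity first, and the target section error rate is $B^{-a}$, with $a$ in an explicit interval. At every signal-to-noise ratio the smallest gap to capacity is then $B^{-\kappa+o(1)}$, with an explicit exponent $\kappa<1$, and we obtain its exact prefactor. Spatial coupling with approximate message-passing (AMP) decoding attains it, prefactor included. For $\snr\le15.8$, the exponent cannot be improved at any blocklength by any matrix whose columns, within each section, are nearly orthogonal and of nearly equal norms. We also solve the power allocation problem for uncoupled Gaussian matrices under AMP. At the same error rate, the best allocation stays a constant away from capacity. Its best throughput, at section error rates up to $1/2$, is $C-(1+o(1))\ln\ln B/(2\ln B)$ nats.
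\end{abstract}

\tableofcontents

\section{Introduction}
A sparse superposition code splits the columns of a matrix into $L$ sections of size $B$, and forms a codeword by adding one column from each section. Barron and Joseph introduced these codes and showed that they reach the capacity $C$ of the additive white Gaussian noise (AWGN) channel \cite{JB12,JB14}. Barbier and Krzakala \cite{BK} studied them under approximate message-passing (AMP) decoding. They found that a homogeneous code is blocked by a threshold, which tends to a value $R_{\rm BP}^\infty<C$ for large $B$. They examined two remedies: power allocation and spatial coupling.

Both remedies reach $C$ as $B\to\infty$, so this limit does not tell them apart. Yet the work done by AMP grows with $B$, and what matters is how large $B$ must be for a given gap to capacity. Two numerical observations of \cite{BK} bear on this. The optimal threshold of the Gaussian ensemble seems to approach $C$ as a power of $B$, and spatial coupling does better than an optimized power allocation.

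Here we prove asymptotic forms of both observations and compute the constants. We then address the question behind them: could another matrix, with another decoder, do better? Over a class of matrices that contains the usual Gaussian and Hadamard constructions, we show that the answer is no at leading order. The power law seen in \cite{BK} is an information-theoretic limit of this whole class, and spatial coupling attains it.

\subsection{Related works}
With a flattened exponential power allocation, the adaptive successive decoder has a gap of order $\ln\ln B/\ln B$ \cite{JB14}; see also \cite{BC} and the monograph \cite{VTB}. That AMP reaches capacity with power allocation was proved in \cite{RGV}. Its gap was bounded in \cite{RV}, where flattening was expected to help as well. These are achievability results, and we know of no matching converse over all allocations.

For spatial coupling, threshold saturation was proved in \cite{BDM} by the potential method of \cite{YJNP}, and the achievement of capacity in \cite{RHV}. We use the fixed-$B$ theorem of \cite{HRV}. The optimal performance of the i.i.d.\ Gaussian ensemble is described by the replica formula \cite{BMDK}, which does not constrain other matrices.

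At fixed $B$, our setting is also the many-user Gaussian multiple-access channel, with one user per section and a payload of $\log_2B$ bits \cite{Pol,ZPT,HRV}. The standard converses for arbitrary codebooks are Fano's inequality and a single-user bound \cite{ZPT}. In the regime of Theorem~\ref{th1} below, they do not force any gap to capacity. The closest analogue of our converse may be the bounds of Sason and Urbanke \cite{SU}, which tie the gap of a binary linear code to its parity-check density.

Several known ideas enter the proofs. The output of a good code is close to the capacity-achieving output law \cite{SV}. Our exponent is the soft-covering exponent \cite{Hay,PTM}, evaluated for a single section. The test functions of Appendix~\ref{appD} are divergence-free, as in orthogonal AMP \cite{MP}. Appendix~\ref{appF} starts from an area argument of the kind used in \cite{BN}, based on the I-MMSE relation \cite{GSV}.

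\subsection{Main contributions of the present study}
\begin{itemize}
\item A converse for all incoherent matrices and all decoders, in the limit $L\to\infty$ and for a range of polynomially small error rates. Spatial coupling with AMP matches it up to a factor $1+o(1)$ as $B\to\infty$, at every signal-to-noise ratio (Theorem~\ref{th1}).
\item For $\snr\le15.8$, a converse with the same exponent that holds at every blocklength. It only requires each section to be close to an orthogonal system of equal norms, and assumes nothing about how different sections are placed (Theorem~\ref{th2}).
\item The exact leading-order performance of the best power allocation, for uncoupled Gaussian matrices under AMP as $L\to\infty$ (Theorem~\ref{th3}). To reach a throughput $C-\Delta$ it needs a section size exponential in $1/\Delta$, where spatial coupling needs a polynomial one.
\end{itemize}

\subsection{Outline}
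Sec.~\ref{sec2} fixes the setting. Sec.~\ref{sec3} gives the results on optimal codes and spatial coupling, and sec.~\ref{sec4} those on power allocation. Sec.~\ref{sec5} lists what remains open. The proofs are in the appendices. Appendix~\ref{appA} studies a single section, and Appendix~\ref{appB} treats spatial coupling. Appendices~\ref{appC}--\ref{appE} prove the two converses, and Appendix~\ref{appF} treats power allocation.

\section{Sparse superposition codes}\label{sec2}
\subsection{Setting}
The message $x\in\{0,1\}^N$, $N=LB$, has $L$ independent sections of size $B$. Each contains a single $1$, at a uniform position. We write $j\in l$ if position $j$ belongs to section $l$. The coding matrix $F\in\mathbb{R}^{M\times N}$ is deterministic, with columns $F_j$, and any power allocation is absorbed in it. The receiver observes
\begin{equation}
y=Fx+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2I_M),\qquad \E\|Fx\|^2\le M,\qquad \snr=1/\sigma^2 .
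\end{equation}
Rates are in nats. We put
\begin{equation}
n=\ln B,\qquad \beta=M/L,\qquad R=n/\beta,\qquad C=\tfrac12\ln(1+\snr).
\end{equation}
The section error rate $\SER$ of a decoder is the expected fraction of wrongly decoded sections.

The $\snr$ is fixed throughout. Unless stated otherwise, $o$, $O$ and $\sim$ refer to $B\to\infty$, while $o_L(1)$ refers to $L\to\infty$ at fixed $B$. The letter $c$ denotes positive constants independent of $B$ and $L$. We write $\Phi$ for the standard normal distribution function and $t_+=\max(t,0)$.

\subsection{Two classes of coding matrices}
Fix once and for all a constant $K\ge2$.
\begin{definition}
A family of matrices with fixed $B$, $L\to\infty$ and $M/L\to\beta$ is \emph{incoherent} if
\[
\max_{j\ne j'}|\langle F_j,F_{j'}\rangle|=o_L(1)\qquad\text{and}\qquad \|F\|_{\rm op}^2\le KB .
\]
\end{definition}
A typical column has squared norm of order $\beta$, so the first condition says that correlations vanish. The second ensures that the codeword has variance at most $K$ in every direction. Column norms are otherwise arbitrary. For large $B$, both conditions hold with high probability for i.i.d.\ Gaussian matrices, for the coupled Gaussian matrices of Appendix~\ref{appB}, and for randomly subsampled Hadamard matrices.

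\begin{definition}
A matrix has \emph{$\eta$-orthogonal sections} if for each section $l$ there is $p_l\ge0$ such that
\[
|\langle F_j,F_{j'}\rangle-p_l\delta_{jj'}|\le\eta\,p_l\qquad\text{for all }j,j'\in l .
\]
\end{definition}
This condition involves one section at a time. Columns of different sections may be strongly correlated, or even equal.

\subsection{The one-section channel and two exponents}
Let $X$ be uniform on the basis vectors of $\mathbb{R}^B$, and observe $\sqrt g\,X+Z$ with $Z$ standard Gaussian. We denote by $I(g)$ the mutual information, by $H(g)=n-I(g)$ the conditional entropy, by $m(g)$ the minimum mean-square error and by $P_e(g)$ the minimum error probability. One has $I'=m/2$ \cite{GSV}. The reliability function of orthogonal signals \cite[Sec.~8.2]{Gal} gives, for $u\ge1$,
\begin{equation}\label{gal}
P_e(2un)\le B^{-e(u)},\qquad
e(u)=\max_{0\le\rho\le1}\rho\Big(\frac{u}{1+\rho}-1\Big)=
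\begin{cases}(\sqrt u-1)^2,&u\le4,\\ u/2-1,&u\ge4,\end{cases}
\end{equation}
and $P_e(2un)=B^{-e(u)+o(1)}$ for fixed $u$.

The threshold found in \cite{BK} is $R_{\rm BP}^\infty=1/(2(1+\sigma^2))$ nats. Our exponent depends only on its ratio to the capacity:
\begin{equation}
r=\frac{R_{\rm BP}^\infty}{C}\in(0,1),\qquad
\theta=\min\Big\{1,\frac{1-r}{2r}\Big\},\qquad
\kappa=\theta-\theta(1+\theta)r=
\begin{cases}\dfrac{(1-r)^2}{4r},&r\ge1/3,\\[2mm] 1-2r,&r\le1/3.\end{cases}
\end{equation}
We have $0<\kappa<1$, and $r\ge1/3$ exactly when $\snr\le15.80\ldots$

The second exponent is that of the error floor. At $R=C$ and constant power, a section whose interferers have all been removed sees $g=2r_1n$, with $r_1=\snr/(2C)$. We put $\kappa_f=e(r_1)$. Taking $\rho=\theta$ in \eqref{gal} and using $rr_1=(\sinh C/C)^2$, we find
\[
\kappa_f-\kappa\ge\theta\Big(\frac{r_1}{1+\theta}+(1+\theta)r-2\Big)\ge2\theta\Big(\frac{\sinh C}{C}-1\Big)>0 .
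\]
For the values $\snr=7,15,100$ used in \cite{BK}, one gets $\kappa\approx0.20,\,0.32,\,0.57$ and $\kappa_f\approx0.70,\,1.71,\,9.83$.

\section{Results for optimal codes and spatial coupling}\label{sec3}
\subsection{The exact gap for incoherent matrices}
Define
\begin{equation}\label{Delta}
\Delta_B=\frac{C\,B^{-\kappa}}{\ln B}\times
\begin{cases}
\dfrac{1}{\theta(1+\theta)\sin(\pi\theta)}\sqrt{\dfrac{\pi}{4r\ln B}},&r>1/3,\\[3mm]
1/4,&r=1/3,\\
1/2,&r<1/3 .
\end{cases}
\end{equation}

\begin{theorem}\label{th1}
Fix $\snr>0$ and $a\in(\kappa,\kappa_f)$. Let $R^*(B)$ be the supremum of the limiting rates of the incoherent families that admit decoders, of any complexity, with $\limsup_{L}\SER\le B^{-a}$. Then
\[
C-R^*(B)\sim\Delta_B\qquad(B\to\infty).
\]
The same asymptotics holds when the supremum is restricted to spatially coupled Gaussian matrices with constant power allocation, decoded by AMP.
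\end{theorem}

Within the incoherent class, then, nothing improves on plain spatial coupling at leading order. This includes mixing it with a power allocation, using orthogonal rows, and replacing AMP by an exhaustive search. The proof also shows that the global maximum of the replica potential jumps from low to high error at rate $C-(1+o(1))\Delta_B$. This establishes the power law suggested in \cite{BK}.

The origin of the gap is as follows. A code near capacity must have a nearly Gaussian output. A receiver that looks at one section, and treats the others as noise, sees the one-section channel with $g\approx2rn$. Since $r<1$, it cannot decode. Still, what it sees differs from Gaussian noise by a relative entropy of about $n\Delta_B/C$. The converse shows that these $L$ small defects add up. The difficulty is that they sit along $LB$ directions in a space of dimension only about $Ln/C$.

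\subsection{Matrices with nearly orthogonal sections}
One could hope to correlate different sections so that their defects cancel. At moderate $\snr$, this cannot improve the exponent.

\begin{theorem}\label{th2}
Suppose that $r\ge1/3$, which holds for $\snr\le15.8$. For every $\delta>0$ there are $\eta>0$ and $B_0$ with the following property. For all $B\ge B_0$, all $L$ and $M$, every matrix with $\eta$-orthogonal sections and every decoder,
\[
(C-R)_++\SER\ge B^{-\kappa-\delta}.
\]
\end{theorem}

\begin{corollary}
Suppose that $r\ge1/3$, and let $\eta_B>0$ tend to $0$. The infimum of $\SER$ over all blocklengths, decoders and codes of rate $R\ge C$ with $\eta_B$-orthogonal sections is $B^{-\kappa+o(1)}$.
\end{corollary}
\begin{IEEEproof}
The lower bound is Theorem~\ref{th2}. For large $L$, the coupled codes of Theorem~\ref{th1} have $\eta_B$-orthogonal sections. Append to them a fraction $O(\Delta_B)$ of sections with zero columns. This raises the rate to $C$ and adds $O(\Delta_B)$ to the $\SER$.
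\end{IEEEproof}

In multiple-access terms, take users with $k$-bit payloads and nearly orthogonal codebooks, operating at the sum capacity with $\snr\le15.8$. Their best per-user error probability is $2^{-\kappa k+o(k)}$.

\section{Results for power allocation}\label{sec4}
A power allocation is a finitely supported probability measure $\mu$ on $[0,\infty)$ with mean at most $1$. The matrix has independent Gaussian entries, of variance $p_l/L$ in section $l$, and the empirical law of the $p_l$ tends to $\mu$. As $L\to\infty$, AMP follows the state evolution of \cite{BK}, which is rigorous at fixed $B$ \cite{BMN}:
\begin{equation}\label{SE}
\gamma^{0}=0,\qquad \gamma^{t+1}=\frac{\beta}{\sigma^2+\mathcal E(\gamma^t)},\qquad
\mathcal E(\gamma)=\int p\,m(p\gamma)\,d\mu(p).
\end{equation}
The sequence $\gamma^t$ increases to the smallest solution $\gamma_*$ of $\gamma(\sigma^2+\mathcal E(\gamma))=\beta$. The section error rate decreases to
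\[
\SER_{\rm AMP}=\int P_e(p\gamma_*)\,d\mu(p).
\]
We define $\ell(u)=\frac12(\ln u-1+1/u)$, which is positive for $u>1$.

\begin{theorem}\label{th3}
Fix $\snr>0$. Let the suprema below run over all rates and all power allocations of this uncoupled Gaussian ensemble.
\begin{enumerate}
\item[(a)] Let $0<a<\kappa_f$, and let $u_a>1$ solve $e(u_a)=a$. Then
\[
\lim_{B\to\infty}\ \sup\{R:\SER_{\rm AMP}\le B^{-a}\}=C-\ell(u_a)<C .
\]
\item[(b)] The best throughput is
\[
\sup\{R(1-\SER_{\rm AMP}):\SER_{\rm AMP}\le1/2\}=C-(1+o(1))\frac{\ln\ln B}{2\ln B}.
\]
\end{enumerate}
\end{theorem}

By (a), power allocation under AMP does not reach capacity at the error rates of Theorem~\ref{th1}. By (b), a throughput $C-\Delta$ requires $\ln B\sim\ln(1/\Delta)/(2\Delta)$. With spatial coupling, $B=\Delta^{-1/\kappa+o(1)}$ is enough.

\section{Conclusion and future works}\label{sec5}
We have found the leading-order cost of a finite section size for incoherent sparse superposition codes, and shown that spatial coupling with AMP pays no more than this cost.

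Several questions remain. We have not proved Theorem~\ref{th2} for $r<1/3$, where our converse needs incoherence. Sections of arbitrary geometry are not covered either, and they would be needed for a converse on the unrestricted many-user channel. Theorem~\ref{th3} concerns AMP only. Finally, our achievability results let $L\to\infty$ first, and we give no estimate of the section size at which \eqref{Delta} becomes accurate.

\appendices
\section{The one-section channel}\label{appA}
Let $W=g/2+\sqrt gZ_1$ and $S=\sum_{j=2}^Be^{\sqrt gZ_j-g/2}$. The posterior probability of the true position has the law of $e^W/(e^W+S)$. Hence
\[
1-m(g)=\E\frac{e^W}{e^W+S},\qquad H(g)=\E\ln(1+Se^{-W}).
\]
Define
\begin{equation}
D(g)=\frac g2-I(g)=\frac12\int_0^g(1-m),\qquad
q(g)=\E\frac{e^W}{e^W+B-1},\qquad Q(g)=\frac12\int_0^gq,
\end{equation}
and $Q_B=n\Delta_B/C$.

Suppose a Bernoulli$(1/B)$ variable is observed in Gaussian noise at signal-to-noise ratio $g$, and let $p$ be its posterior mean. Then $\E p^2=q(g)/B$. So $q$ increases from $q(0)=1/B$, and $Q$ is convex.

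\begin{lemma}\label{lem1}
The following hold for large $B$.
\begin{enumerate}
\item[(i)] $1-m\ge q$, \ $H(g)\le\E(n-W)_++1$, \ and \ $(g/2-n)_+\le D(g)\le\E(W-n)_++1$.
\item[(ii)] Fix $u<1$. Uniformly for $g\le2un$, $1-m(g)\sim q(g)$ and $q(g)\le B^{-c}$.
\item[(iii)] If $g=2rn+o(1)$, then $D(g)\sim Q(g)\sim Q_B$.
\item[(iv)] $m(g)\ge P_e(g)\ge\frac12\Phi(\sqrt{2n}-\sqrt g-1)$, and $1-P_e(1.9n)\le B^{-c}$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(i) Apply Jensen's inequality in $S$, whose mean is $B-1$, and use $\ln(1+e^v)\le v_++1$. For $D$, use $D=H+\E W-n$ and $D,H\ge0$.

(ii) Fix $u'\in(u,1)$, and replace by $0$ each term of $S$ that exceeds $B^{u'}$. A truncated term has mean $\P(W\le u'n)=1-o(1)$ and second moment at most $B^{u'}$. The lower-tail bound for sums of independent nonnegative variables gives, for fixed $\varepsilon>0$,
\[
\P\big(S<(1-\varepsilon)(B-1)\big)\le\exp(-c\varepsilon^2B^{1-u'})=o(1/B).
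\]
Hence $q\le1-m\le q/(1-\varepsilon)+o(1/B)$, and $q\ge1/B$ gives the equivalence. Moreover $q(g)\le e^{\rho(1+\rho)g/2}(B-1)^{-\rho}$ for $\rho\in[0,1]$. A small $\rho$ gives $q\le B^{-c}$.

(iii) Let $n'=\ln(B-1)$ and $\chi(v)=e^{(1-\theta)v}/(1+e^v)\le1$. A Gaussian change of measure gives, for every $g'>0$,
\[
q(g')=e^{\theta(1+\theta)g'/2-\theta n'}\,\E\chi(V),\qquad V\sim\mathcal N\big((\tfrac12+\theta)g'-n',\,g'\big).
\]
For $g'=g-t$, the prefactor is $(1+o(1))B^{-\kappa}e^{-\theta(1+\theta)t/2}$. Fix $t$. If $r>1/3$, then $\theta<1$ and the mean of $V$ is bounded, so
\[
\E\chi(V)\sim\frac{1}{\sqrt{4\pi rn}}\int\chi=\frac{1}{\sqrt{4\pi rn}}\,\frac{\pi}{\sin\pi\theta}.
\]
In this case $\E\chi(V)=O(n^{-1/2})$ uniformly for $t\le g/2$, and the range $t>g/2$ is negligible. If $r\le1/3$, then $\chi(v)=1/(1+e^v)$ and $V$ has mean $(3r-1)n+O(1)$. So $\E\chi(V)$ tends to $1$ for $r<1/3$, and to $1/2$ for $r=1/3$. Dominated convergence in $t$ gives $Q(g)\sim Q_B$. By (ii), $D(g)\sim Q(g)$.

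(iv) If $(\pi_j)$ is the posterior, then $1-m=\E\sum_j\pi_j^2$ and $1-P_e=\E\max_j\pi_j$. Thus $(1-P_e)^2\le1-m\le1-P_e$. With (ii), this gives the first and last claims. Finally, an error occurs when $\sqrt g+Z_1<\max_{j\ge2}Z_j$, and this maximum exceeds $\sqrt{2n}-1$ with probability at least $1/2$.
\end{IEEEproof}

\section{Achievability by spatial coupling}\label{appB}
Up to a term independent of $E$, the potential of \cite{BK} is
\[
\Psi(E)=\frac\beta2\Big[\ln\frac{1+\sigma^2}{E+\sigma^2}+\frac{E}{E+\sigma^2}\Big]-I\Big(\frac{\beta}{E+\sigma^2}\Big),\qquad E\in[0,1].
\]
We use the following published result, written in our normalization.

\emph{Threshold saturation \cite[Theorems 1 and 2]{HRV}.} Fix $B$, $\beta$ and $\varepsilon>0$, and let $E_{\rm opt}$ be the largest global maximizer of $\Psi$. There is a spatially coupled Gaussian ensemble with $\beta<\lim M/L\le\beta+\varepsilon$ on which AMP, after a fixed number of iterations, satisfies
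\[
\lim_{L\to\infty}\SER\le P_e\Big(\frac{\beta}{\sigma^2+E_{\rm opt}+\varepsilon}\Big).
\]
In this ensemble, the columns have expected squared norm $\beta$ and the rows have expected squared norm at most $B$.

With high probability, such a matrix meets the power constraint and has vanishing column correlations. It also satisfies $\|F\|_{\rm op}\le\sqrt B+\sqrt\beta+o_L(1)$ \cite{BvH}. For large $B$ and $\beta=O(n)$, we may therefore select realizations that form an incoherent family and obey the above bound.

Fix $\delta>0$ and choose $\beta C=n+(1+\delta)Q_B$. Then $n/\beta\ge C-(1+\delta)\Delta_B$. We show that $E_{\rm opt}\to0$.

Put $z=(1+\sigma^2)/(E+\sigma^2)\in[1,1+\snr]$ and $g_0=\beta/(1+\sigma^2)=2rn+o(1)$. Then
\begin{equation}\label{Psi}
\Psi=\frac\beta2(\ln z-z+1)+D(zg_0).
\end{equation}
By Lemma~\ref{lem1}(i), $\Psi/n$ converges uniformly to
\[
\frac{\ln z-z+1}{2C}+(rz-1)_+ .
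\]
This function vanishes at $z=1$ and at $z=1+\snr$. It strictly decreases up to $z=1/r$ and strictly increases afterwards. Hence the only possible limit points of $E_{\rm opt}$ are $0$ and $1$.

Suppose that $E_{\rm opt}\to1$ along a subsequence. The derivative $\Psi'(E)$ has the sign of $m(zg_0)-E$, which is positive at $E=0$ and negative at $E=1$. So the maximizer is stationary, and Lemma~\ref{lem1}(ii) gives
\[
1-E_{\rm opt}=1-m(zg_0)\le B^{-c}.
\]
Therefore $zg_0=2rn+o(1)$. By \eqref{Psi} and Lemma~\ref{lem1}(iii), $\Psi(E_{\rm opt})\le(1+o(1))Q_B$. This contradicts $\Psi(0)\ge\beta C-n=(1+\delta)Q_B$.

Thus $E_{\rm opt}\to0$. With $\varepsilon=1/B$, the coupled code has rate at least $C-(1+\delta+o(1))\Delta_B$. Its error rate is at most $P_e(2(r_1-o(1))n)\le B^{-\kappa_f+o(1)}$, which is below $B^{-a}$. This proves the achievability part of Theorem~\ref{th1}.

For $\beta C=n+(1-\delta)Q_B$, the limit points of $E_{\rm opt}$ are again $0$ or $1$. The value $0$ would now contradict the converse of Appendix~\ref{appD}. This locates the jump of the global maximum, as stated in sec.~\ref{sec3}.

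\section{Properties of codes close to capacity}\label{appC}
Consider any code, and define
\[
\G=MC-I(x;y),\qquad \bar y=\frac{y-\E y}{\sqrt{1+\sigma^2}},\qquad f_j=\frac{F_j}{\sqrt{1+\sigma^2}} .
\]
Let $\Sigma$ be the covariance of $\bar y$, with eigenvalues $\lambda_i$. The power constraint gives $\tr\Sigma\le M$. Let $v_l$ be the trace of the covariance of $\sum_{j\in l}x_jf_j$. Let $Z\sim\mathcal N(0,I_M)$, and write $h$ for differential entropy and $h_2$ for binary entropy.

\begin{lemma}\label{lem2}
\begin{enumerate}
\item[(i)] $\G=h(Z)-h(\bar y)\ge\KL(\bar y\|Z)\ge\frac12\sum_i(\lambda_i-1-\ln\lambda_i)$.
\item[(ii)] $\sum_{l:\,v_l\le4n}v_l\ge2rMC-6\G$.
\item[(iii)] If $(C-R)_++\SER\le B^{-c_0}$ for a fixed $c_0>0$, then $\G/L=O(nB^{-c_0})$ and $\beta C=n+O(nB^{-c_0})$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
From $I(x;y)=h(y)-h(\xi)$ we get
\begin{equation}\label{Gid}
\G=h(Z)-h(\bar y)=\KL(\bar y\|Z)+\tfrac12(M-\tr\Sigma).
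\end{equation}
The Gaussian law maximizes entropy at given covariance, which gives (i).

By \eqref{Gid}, $\sum_lv_l=\tr\Sigma-M\sigma^2/(1+\sigma^2)\ge2rMC-2\G$. Let $\mathcal H=\{l:v_l>4n\}$. Given the sections in $\mathcal H$, the total variance of $\bar y$ is at most $M-\sum_{\mathcal H}v_l$. Hence
\[
I(x;y)\le|\mathcal H|\,n+MC-\tfrac12\sum_{\mathcal H}v_l\le MC-\tfrac14\sum_{\mathcal H}v_l .
\]
So $\sum_{\mathcal H}v_l\le4\G$, which gives (ii).

Fano's inequality gives
\begin{equation}\label{fano}
0\le\G/L\le\beta C-n+n\,\SER+h_2(\SER).
\end{equation}
Since $\beta C-n=n(C-R)/R$, (iii) follows.
\end{IEEEproof}

\section{Converse for incoherent matrices}\label{appD}
Consider an incoherent family with $\limsup_L\SER\le B^{-a}$. We may assume that its limiting rate is at least $C-\Delta_B$, since otherwise there is nothing to prove. Lemma~\ref{lem2}(iii) then applies with $c_0=\kappa/2$, for large $L$.

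For a nonzero column, put $e_j=f_j/\|f_j\|$ and
\[
g_j=\frac{\|f_j\|^2}{\max(1,\,e_j^\top\Sigma e_j)} .
\]
For a zero column put $g_j=0$. Let $\mathcal A=\{j:\|f_j\|\ge1\}$. The main step is the inequality
\begin{equation}\label{key}
\frac\G L\ge\frac1N\sum_{j=1}^NQ(g_j)-O(n^2/B)-o_L(1).
\end{equation}

\subsection{Reduction to Fisher information}
Let $y_t=\sqrt t\,\bar y+\sqrt{1-t}\,Z$, with $Z$ independent of $\bar y$. Let $J_t$ be the trace of the Fisher information matrix of $y_t$. De Bruijn's identity gives
\begin{equation}\label{debruijn}
\G=\int_0^1\frac{J_t-M}{2t}\,dt .
\end{equation}
For a smooth Lipschitz vector field $V$, integration by parts gives $J_t\ge2\,\E\operatorname{div}V(y_t)-\E\|V(y_t)\|^2$. As $\E\|y_t\|^2\le M$, the choice $V(y)=y$ shows that $J_t\ge M$.

Fix $t\in(0,1)$ and put $Y_j=\langle e_j,y_t\rangle$. We use
\[
V(y)=y-\sum_{j\in\mathcal A}\psi_j(\langle e_j,y\rangle)\,e_j,
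\]
with functions that satisfy
\begin{equation}\label{constraints}
\E\psi_j(Y_j)=\E\psi_j'(Y_j)=0 .
\end{equation}
Then $\E\operatorname{div}V=M$. Writing $\psi_j$ for $\psi_j(Y_j)$, we obtain
\begin{equation}\label{fisher}
J_t-M\ge\sum_{j\in\mathcal A}\big(2\,\E Y_j\psi_j-\E\psi_j^2\big)-\sum_{j\ne j'\in\mathcal A}\langle e_j,e_{j'}\rangle\,\E\psi_j\psi_{j'} .
\end{equation}

\subsection{The contribution of one column}
By incoherence, uniformly in $j\in\mathcal A$,
\[
Y_j=b_j(x_j-1/B)+U_j+o_L(1),\qquad b_j=\sqrt t\,\|f_j\| .
\]
Here $U_j$ collects the noise and the other sections, and is independent of $x_j$. It is the sum of a Gaussian variable and of independent centered terms that are uniformly $o_L(1)$. Its variance $w_j$ lies between $\sigma^2/(1+\sigma^2)$ and $\max(1,e_j^\top\Sigma e_j)\le1+K$.

So $(b_j,w_j)$ stays in a compact set. By Lindeberg's theorem, the law of $Y_j$ is asymptotically, and uniformly in $j$, that of
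\[
Y=b(X-1/B)+\sqrt w\,Z_0,\qquad X\sim\text{Bernoulli}(1/B),\quad Z_0\sim\mathcal N(0,1),
\]
with $(b,w)=(b_j,w_j)$. Its signal-to-noise ratio $g=b^2/w$ is at least $tg_j$.

In this limiting model, let $p=\P(X=1\mid Y)$, viewed as a function of $Y$. Take
\[
\psi=b\,(p-1/B-\lambda Y),\qquad \lambda=\E p'=\frac bw\,\E p(1-p).
\]
Then $\E\psi=\E\psi'=0$. Gaussian integration by parts gives $\E Y\psi=b\,\E(p-1/B)\psi$, and therefore
\[
2\,\E Y\psi-\E\psi^2=b^2\big(\operatorname{Var}p-\lambda^2\,\E Y^2\big).
\]
We have $\operatorname{Var}p=q(g)/B-1/B^2$ and $\lambda^2\E Y^2\le g(1+g/B)(\E p(1-p))^2$. Moreover
\[
\E p(1-p)\le\min\big\{\E p,\ \E\sqrt{p(1-p)}\big\}\le\min\big\{1/B,\ B^{-1/2}e^{-g/8}\big\}.
\]
Using the first bound for $g\le8n$ and the second for $g>8n$, we get $\lambda^2\E Y^2=O(n/B^2)$ uniformly in $g$.

We now replace $\psi$ by a trigonometric polynomial. Cut it off smoothly outside a large interval, periodize it, and take a Fej\'er sum. This approximates $\psi$ and $\psi'$ in $L^2$ of the law of $Y$, uniformly on the compact set of parameters. Then add small multiples of $1$ and of $\sin(\omega_0Y_j)$, so that \eqref{constraints} holds exactly under the true law. Here $\omega_0$ is fixed and small enough that $\E\cos(\omega_0Y_j)\ge1/2$.

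For each $\varepsilon>0$ this yields real trigonometric polynomials $\psi_j$, with frequencies in a fixed finite set and uniformly bounded coefficients. For large $L$ they satisfy \eqref{constraints} and
\begin{equation}\label{onecol}
2\,\E Y_j\psi_j-\E\psi_j^2\ge t\|f_j\|^2\Big(\frac{q(tg_j)}{B}-O\Big(\frac n{B^2}\Big)\Big)-\varepsilon .
\end{equation}

\subsection{The columns decouple}
In this subsection only, implied constants may depend on $B$, $t$ and $\varepsilon$, but not on $L$. We claim that
\begin{equation}\label{summable}
\sum_{j,j'\in\mathcal A}|\E\psi_j\psi_{j'}|=O(L).
\end{equation}
By incoherence, the last sum in \eqref{fisher} is then $L\,o_L(1)$.

Write $Y_j=G_j+\sum_lA_{jl}$, where $G_j$ is the Gaussian part and $A_{jl}$ is the centered contribution of section $l$. Then $|A_{jl}|\le\alpha_{jl}:=2\max_{i\in l}|\langle e_j,f_i\rangle|$. Let $\Gamma$ be the covariance matrix of $(Y_j)_{j\in\mathcal A}$. The operator norm bound on $F$ gives
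\begin{equation}\label{sums}
\sum_l\alpha_{jl}^2=O(1),\qquad \sum_{j\in\mathcal A}\alpha_{jl}^2=O(1),\qquad \sum_{j,j'}\Gamma_{jj'}^2=O(L).
\end{equation}

For bounded $\omega$ and large $L$, we have $|\E e^{\mathrm i\omega A_{jl}}|\ge1/4$. Indeed, $A_{jl}$ is within $o_L(1)$ of a constant with probability at least $1-1/B$. Hence
\[
\frac{e^{\mathrm i\omega A_{jl}}}{\E e^{\mathrm i\omega A_{jl}}}=1+\mathrm i\omega A_{jl}+T_{jl}(\omega),\qquad \E T_{jl}=0,\quad |T_{jl}|=O(\alpha_{jl}^2).
\]
Let $\varphi_j(\omega)=\E e^{\mathrm i\omega Y_j}$. By independence of the sections,
\[
\E e^{\mathrm i\omega Y_j+\mathrm i\omega'Y_{j'}}=\varphi_j(\omega)\varphi_{j'}(\omega')\,e^{-\omega\omega'\E G_jG_{j'}}\prod_l(1+z_l),
\]
where
\[
z_l=\E\big[(\mathrm i\omega A_{jl}+T_{jl}(\omega))(\mathrm i\omega'A_{j'l}+T_{j'l}(\omega'))\big]=O(\alpha_{jl}\alpha_{j'l}).
\]
Put $s_{jj'}=\sum_l\alpha_{jl}^2\alpha_{j'l}^2$. Since $\sum_l|z_l|=O(1)$, the factor multiplying $\varphi_j\varphi_{j'}$ equals $1+\zeta+O(|\zeta|^2+s_{jj'})$, with
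\[
\zeta=-\omega\omega'\Gamma_{jj'}+\mathrm i\omega\sum_l\E A_{jl}T_{j'l}(\omega')+\mathrm i\omega'\sum_l\E T_{jl}(\omega)A_{j'l}.
\]
By Cauchy--Schwarz and \eqref{sums}, $|\zeta|^2=O(\Gamma_{jj'}^2+s_{jj'})$.

Now sum over the frequencies of $\psi_j$ and $\psi_{j'}$. In terms of the coefficients $\hat\psi_j$, the constraints \eqref{constraints} read
\[
\sum_\omega\hat\psi_j(\omega)\varphi_j(\omega)=\sum_\omega\omega\,\hat\psi_j(\omega)\varphi_j(\omega)=0 .
\]
Each term of $\zeta$ is $\omega$ times a function of $\omega'$, or the reverse. So the whole of $1+\zeta$ cancels, and
\[
|\E\psi_j\psi_{j'}|=O(\Gamma_{jj'}^2+s_{jj'}).
\]
Summing over $j,j'$ with \eqref{sums} proves \eqref{summable}.

\subsection{End of the proof of Theorem~\ref{th1}}
Insert \eqref{onecol} and \eqref{summable} in \eqref{fisher}, and let $L\to\infty$ and then $\varepsilon\to0$. Since $J_t\ge M$, Fatou's lemma applies in \eqref{debruijn} and gives
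\[
\frac\G L\ge\frac1N\sum_{j\in\mathcal A}\frac{\|f_j\|^2}{2}\Big(\int_0^1q(tg_j)\,dt-O(n/B)\Big)-o_L(1).
\]
We have $\|f_j\|^2\ge g_j$ and $N^{-1}\sum_j\|f_j\|^2\le K\beta=O(n)$. A column outside $\mathcal A$ has $Q(g_j)\le Q(1)=O(1/B)$. This proves \eqref{key}.

Next, $g_j\ge\|f_j\|^2-f_j^\top(\Sigma-I)_+f_j$, where $(\cdot)_+$ is the positive part of a symmetric matrix. Hence
\[
\frac1N\sum_jg_j\ge\frac1L\sum_lv_l-\frac KL\tr(\Sigma-I)_+ .
\]
Lemma~\ref{lem2}(i) gives $\tr(\Sigma-I)_+=O(\sqrt{M\G}+\G)$. By Lemma~\ref{lem2}(ii)--(iii), the right-hand side above is therefore at least $2rn-o(1)$.

As $Q$ is convex and increasing, \eqref{key} and Lemma~\ref{lem1}(iii) give
\[
\liminf_L\G/L\ge(1-o(1))Q_B .
\]
The term $O(n^2/B)$ is negligible because $\kappa<1$. On the other hand, \eqref{fano} gives $\limsup_L\G/L\le\beta(C-R)+O(nB^{-a})$. Since $a>\kappa$ and $\beta\sim n/C$, we conclude that $C-R\ge(1-o(1))\Delta_B$. All the estimates in $B$ are uniform over the family. \hfill$\blacksquare$

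\section{Converse for nearly orthogonal sections}\label{appE}
The idea is the following. If the output is nearly Gaussian, its projection on a typical column has a tail at least comparable to the Gaussian one. That projection is shifted when the column is transmitted. This produces more very large projections than a Gaussian vector can have.

We may assume that $\kappa+\delta<1$. Since $r\ge1/3$, we have $r+2\sqrt{r\kappa}=1$. Put $\kappa'=\kappa+\delta/2$, and choose $u\in(r/2,r)$ such that
\begin{equation}\label{margin}
u+2\sqrt{u\kappa'}>1 .
\end{equation}
Let $t=\sqrt{2\kappa'n}$ and $p=\Phi(-t)=B^{-\kappa'-o(1)}$. The constant $\eta$ will be small, and the constants in $O(\eta)$ depend only on the $\snr$.

Suppose, for a contradiction, that $(C-R)_++\SER<B^{-\kappa-\delta}$. By Lemma~\ref{lem2}(iii),
\begin{equation}\label{hyp}
\G\le Lp\,B^{-c}.
\end{equation}
Subtract from each column the mean of its section. This leaves $\bar y$ unchanged, and the sections remain $5\eta$-orthogonal when $B\ge1/\eta$. We keep the notation $f_j$. Now $B^{-1}\sum_jf_jf_j^\top\preceq\Sigma$.

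\subsection{Regular columns}
By Lemma~\ref{lem2}(ii)--(iii), at least $(r-u)L/3$ sections satisfy $2un\le v_l\le4n$. Let $\Pi$ project on the eigenspaces of $\Sigma$ with eigenvalue at most $2$. By Lemma~\ref{lem2}(i),
\[
\frac1B\sum_j\|(I-\Pi)f_j\|^2\le\sum_{\lambda_i>2}\lambda_i=O(\G)=o(L).
\]
Call a column \emph{regular} if it lies in one of these sections and $\|(I-\Pi)f_j\|\le1$. There are at least $cN$ regular columns.

For a regular column $j$, put $e_j=\Pi f_j/\|\Pi f_j\|$. Near-orthogonality gives, for large $B$ and every other column $j'$ of the same section,
\begin{equation}\label{geom}
\langle e_j,f_j\rangle\ge\sqrt{2un}-O(\eta)\sqrt n,\qquad \langle e_j,f_{j'}\rangle\le O(\eta)\sqrt n .
\end{equation}
In particular $\|\Pi f_j\|^2\ge un$, so that
\begin{equation}\label{frame}
\frac1B\sum_{j\ \rm regular}e_je_j^\top\preceq\frac{\Pi\Sigma\Pi}{un}\preceq I .
\end{equation}

\subsection{Many transmitted columns stand out}
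We use the entropy form of the Gaussian Brascamp--Lieb inequality \cite{CC}. It states that if unit vectors $e_j$ and weights $c_j\ge0$ satisfy $\sum_jc_je_je_j^\top\preceq I$, then for any random vector $\bar y$,
\[
\sum_jc_j\,\KL\big(\langle e_j,\bar y\rangle\,\|\,\mathcal N(0,1)\big)\le\KL(\bar y\|Z).
\]
By \eqref{frame} and \eqref{hyp}, these marginal divergences sum to at most $B\G=o(Np)$ over the regular columns. If $\P(\langle e_j,\bar y\rangle>t)<p/2$, the $j$th divergence is at least $p/8$. So all but $o(N)$ regular columns satisfy
\[
\P(\langle e_j,\bar y\rangle>t)\ge p/2 .
\]

Take such a column $j$, in section $l$. Let $\bar y_{-l}$ be $\bar y$ minus the contribution of that section. Since $\kappa'<1$, we have $\P(x_j=1)=1/B\le p/4$. The second bound of \eqref{geom} then gives
\[
\P\big(\langle e_j,\bar y_{-l}\rangle>t-O(\eta)\sqrt n\big)\ge p/4 .
\]
The vector $\bar y_{-l}$ is independent of $x_j$. The first bound of \eqref{geom} therefore gives
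\[
\P\big(x_j=1,\ \langle e_j,\bar y\rangle>\tau\big)\ge\frac p{4B},\qquad \tau=t+\sqrt{2un}-O(\eta)\sqrt n .
\]
Let $\mathcal S$ be the random set of regular columns with $x_j=1$ and $\langle e_j,\bar y\rangle>\tau$. We have shown that $\E|\mathcal S|\ge cLp$.

\subsection{Removing correlations between sections}
Among the subsets $\mathcal T\subset\mathcal S$ such that
\[
\|w\|^2\le(1+2\eta)|\mathcal T|,\qquad\text{where } w=\sum_{j\in\mathcal T}e_j,
\]
choose one of largest cardinality. The empty set qualifies, so it exists. By maximality, every $j\in\mathcal S\setminus\mathcal T$ has $\langle e_j,w\rangle>\eta$. Put $k=\E|\mathcal T|$. The entropy of the random set $\mathcal T$ satisfies
\begin{equation}\label{ent}
\mathsf H(\mathcal T)\le Nh_2(k/N)\le k\ln(eN/k).
\end{equation}

Let $\nu(w,x)$ count the regular columns with $x_j=1$ and $\langle e_j,w\rangle>\eta$. For a \emph{fixed} $w$, it is a sum of independent indicators, one per section. By \eqref{frame}, its mean is at most $\|w\|^2/\eta^2$. Thus
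\[
\E\exp\big(\nu(w,x)-2\|w\|^2/\eta^2\big)\le1 .
\]
Apply the Donsker--Varadhan inequality to the law of $(\mathcal T,x)$, against the product of its marginals. For our random $w$, it gives $\E\nu\le\mathsf H(\mathcal T)+2\,\E\|w\|^2/\eta^2$. Since $|\mathcal S|\le|\mathcal T|+\nu$,
\[
cLp\le k\big(1+6/\eta^2+\ln(eN/k)\big).
\]
The right-hand side increases with $k$, and is $o(Lp)$ at $k=Lp/n^2$. Therefore
\begin{equation}\label{k}
k\ge Lp/n^2,\qquad \ln(eN/k)\le(1+\kappa'+o(1))\,n .
\end{equation}

\subsection{End of the proof of Theorem~\ref{th2}}
For fixed $w$, $\E\exp(\tau\langle w,Z\rangle-\tau^2\|w\|^2/2)=1$. Apply the Donsker--Varadhan inequality to the law of $(\mathcal T,\bar y)$, against the product of the laws of $\mathcal T$ and $Z$:
\[
\E\Big[\tau\langle w,\bar y\rangle-\frac{\tau^2}2\|w\|^2\Big]\le I(\mathcal T;\bar y)+\KL(\bar y\|Z)\le\mathsf H(\mathcal T)+\G .
\]
Since $\langle w,\bar y\rangle\ge\tau|\mathcal T|$, the left-hand side is at least
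\[
k\,\frac{\tau^2}{2}(1-2\eta)=kn\big((\sqrt{\kappa'}+\sqrt u)^2-O(\eta)\big).
\]
With \eqref{ent} and \eqref{k}, we obtain
\[
\G\ge kn\big(u+2\sqrt{u\kappa'}-1-O(\eta)-o(1)\big).
\]
By \eqref{margin}, the right-hand side is at least $Lp/n^2$ for small $\eta$ and large $B$. This contradicts \eqref{hyp}. \hfill$\blacksquare$

\section{Optimal power allocation}\label{appF}
\subsection{An area inequality and the converse in (a)}
Let $\bar I(\gamma)=\int I(p\gamma)\,d\mu(p)=\frac12\int_0^\gamma\mathcal E$, and $\gamma_1=\beta/\sigma^2\ge\gamma_*$. By definition of $\gamma_*$,
\begin{equation}\label{tunnel}
\mathcal E(\gamma)\le\min\{1,\ \beta/\gamma-\sigma^2\}\qquad\text{for }\gamma\le\gamma_* .
\end{equation}
Integrating, we get for $1\le u\le1+\snr$
\begin{equation}\label{area}
\bar I(\gamma)\le\beta\,(C-\ell(u))\qquad\text{whenever }\gamma\le\min\{\gamma_*,\gamma_1/u\}.
\end{equation}

Suppose that $\SER_{\rm AMP}\le B^{-a}$, and fix $u\in(1,u_a)$. Note that $u_a<r_1<1+\snr$. Then
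\[
\mu(p\gamma_*\le2un)\le B^{-a}/P_e(2un)\to0 .
\]
By Lemma~\ref{lem1}(i), $\bar I(\gamma_*/u)\ge(1-o(1))I(2n)=(1-o(1))n$. So \eqref{area} gives $R\le C-\ell(u)+o(1)$. Let $u\uparrow u_a$.

\subsection{The converse in (b)}
Write $\epsilon=\SER_{\rm AMP}\le1/2$. Fano's inequality and \eqref{area} give
\begin{equation}\label{fano2}
n(1-\epsilon)-1\le\bar I(\gamma_*)\le\beta C .
\end{equation}
Hence $R=O(1)$. We may also assume that $R\ge C/2$.

Fix a small $\delta>0$. Define $s$ by $s^2n/4=(\frac12-\delta)\ln n$, and let $u=1/(1-s)$. Then $\ell(u)\sim s^2/4$. It suffices to prove that
\begin{equation}\label{goal}
n(1-\epsilon)\le\beta\,(C-\ell(u))+O(\sqrt{\ln n}),
\end{equation}
since dividing by $\beta$ gives $R(1-\epsilon)\le C-(\frac12-\delta-o(1))\ln n/n$.

If $\gamma_*\le\gamma_1/u$, then \eqref{goal} follows from \eqref{fano2} and \eqref{area}. Assume that $\gamma_*>\gamma_1/u$. We bound $H(g/u)$, for $g=p\gamma_*$, in three ranges. Lemma~\ref{lem1}(i) gives $H(g)\le(n-g/2)_++\sqrt g+1$ for every $g$.

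\emph{First range: $g\le2nu$.} Here $H(g/u)\le nP_e(g)+1$. We check this with Lemma~\ref{lem1}(iv).
\begin{itemize}
\item For $g\le1.9n$, we have $H(g/u)\le n$ and $n(1-P_e(g))\le1$.
\item For $1.9n\le g\le2n$, we have $H(g/u)\le0.05n+o(n)$ and $P_e(g)\ge0.07$.
\item For $2n\le g\le2nu$, we have $H(g/u)=O(\sqrt{n\ln n})$, while $nP_e(g)\ge n\,e^{-(1+o(1))s^2n/4}=n^{1/2+\delta-o(1)}$.
\end{itemize}

\emph{Second range: $2nu<g\le2nu^4$.} Such sections have $p\ge2n/\gamma_1\ge C\sigma^2$ and $m(g/u^4)\ge0.07$. By \eqref{tunnel},
\[
\mathcal E(\gamma_*/u^4)\le\sigma^2(u^5-1)=O(s).
\]
So this range has $\mu$-mass $O(s)$. On it, $H(g/u)\le H(2n)=O(\sqrt n)$. Its contribution is $O(s\sqrt n)=O(\sqrt{\ln n})$.

\emph{Third range: $g>2nu^4$.} By \eqref{gal}, $P_e(g/u)\le P_e(2nu^3)\le e^{-9s^2n/4}\le1/n$. Fano's inequality gives $H(g/u)\le2$.

Altogether $\bar I(\gamma_*/u)\ge n(1-\epsilon)-O(\sqrt{\ln n})$, and \eqref{area} proves \eqref{goal}.

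\subsection{An allocation that attains both bounds}
We use an exponential allocation with a flat tail, a shape introduced in \cite{JB14}. Let $s\in(0,1)$ satisfy $s\sqrt n\to\infty$ and $u=1/(1-s)<1+\snr$. Put
\[
k=\frac1{2(C-\ell(u))},\qquad p_0=\frac{\sigma^2}{k(1-s)},\qquad p_1=\frac{1+\sigma^2}{k},
\]
\[
d\mu=ks\,\delta_{p_0}+k\,\mathbf 1_{[p_0,p_1]}\frac{dp}p .
\]
This measure has mass $k(s+2C+\ln(1-s))=1$ and mean $kp_1-k(1-s)p_0=1$. With $g=p_0\gamma$, the relation $I'=m/2$ gives
\begin{align}
\gamma(\sigma^2+\mathcal E(\gamma))&=k\big[(1-s)g+2I(p_1\gamma)-2I(g)+sg\,m(g)\big]\nonumber\\
&\le k\big[2n+2D(g)-sg(1-m(g))\big].\label{PA}
\end{align}

Let $b=(g/2-n)/\sqrt g$. Since $\int_{-\infty}^b\Phi\le(b_++1)\Phi(b)$, Lemma~\ref{lem1}(i) gives
\[
D(g)\le\sqrt g\,(b_++1)\Phi(b)+1 .
\]
The function $e^v/(1+e^v)$ differs from $\mathbf 1_{v>0}$ by at most $e^{-|v|}$. So $1-m(g)\ge q(g)\ge\Phi(b)-1/\sqrt g$. Therefore
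\[
2D(g)-sg(1-m(g))\le\Phi(b)\big[(g-2n)_++2\sqrt g-sg\big]+2+s\sqrt g .
\]
Let $g_*=u\big(2n-\sqrt{8(1+\snr)n}\big)$, which exceeds $2n$ for large $B$. The bracket is nonpositive for $n\le g\le g_*$. For $g\le n$, the first term is $o(1)$, because $\Phi(b)\le\Phi(-\sqrt n/2)$.

Choose $\beta=k(2n+4+s\sqrt{g_*})$. Then \eqref{PA} is strictly less than $\beta$ for all $g\le g_*$. Consequently
\begin{equation}\label{PAfinal}
p_0\gamma_*>g_*,\qquad R=C-\ell(u)-O(s/\sqrt n).
\end{equation}
The strict inequality holds on a compact range of $\gamma$. It therefore survives when the powers are rounded down to a fine grid containing $p_0$, which makes $\mu$ finitely supported.

For (a), fix $u$ slightly above $u_a$. Then
\[
\SER_{\rm AMP}\le P_e(g_*)\le B^{-e(u)+o(1)}\le B^{-a},
\]
and $R\to C-\ell(u)$. Let $u\downarrow u_a$.

For (b), take $s^2n/4=(\frac12+\delta)\ln n$. The sections with $p\le p_0u^3$ have mass $O(s)$, and their error probability is at most $P_e(g_*)\le n^{-1/2-\delta+o(1)}$. The other sections have error probability at most $P_e(2nu^3)\le1/n$. So $\SER_{\rm AMP}=O(1/n)$, and \eqref{PAfinal} gives
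\[
R(1-\SER_{\rm AMP})\ge C-\big(\tfrac12+\delta+o(1)\big)\frac{\ln n}{n}.
\]
Letting $\delta\to0$ completes the proof of Theorem~\ref{th3}. \hfill$\blacksquare$

\end{document}
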